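# How Fast May the User Adapt? Critical Drift Rates for Model-Free Tuning with a Human in the Loop

Claude

*Autonomous unpublished manuscript*

**Abstract**—A learning controller for a robotic prosthesis tunes $m$ parameters from $p$ gait errors while the wearer keeps changing. We determine how fast the wearer may change in the noise-free model $x_{k+1}=x_k+B_ku_k$. The unknown $p\times m$ matrix $B_k$ has singular values in $[1,2]$ and moves by at most $\delta$ per gait cycle in operator norm. With probability $0.9$, a tuner must shrink the error by a factor $\varepsilon$ while keeping it within twice its initial size.

For deterministic tuners the critical drift has order $1/m$, and it is $(\pi+o(1))/m$ when $p=o(m)$. For randomized tuners and a user who does not react to the inputs, it is exactly $\sqrt2$ for every $m\ge2$. For a user who reacts to past inputs and $m\ge 3p/2$, there are three regimes. Below order $1/\sqrt{mp}$, experience replay tunes in $O(p+\log(1/\varepsilon))$ cycles. Between the orders $1/\sqrt{mp}$ and $1/\sqrt m$, the optimal time is $\Theta(p\log(1/\varepsilon))$ unless $\varepsilon$ is doubly exponentially small in $p$, and one stored sample attains it. From order $\sqrt{\log(2p)/m}$ up to $1/3$, the optimal time for fixed $\varepsilon$ is $\exp\Theta(\delta^2m)$. The lower bounds place no limit on memory or computation.

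## I. Introduction

A powered knee prosthesis has a dozen or more impedance parameters, which must be fitted to its wearer without a model of the wearer. Gao, Si, Wen, Li and Huang [1] proposed flexible policy iteration (FPI) for this task. It changes the parameters after each gait cycle, adds a little random noise to its actions, and replays stored samples.

They name three demands on any such method: it should be safe, it should scale to many parameters, and it should follow a changing user. Their analysis covers a time-invariant system. We ask when the three demands can be met together, by FPI or by any other method.

*Related Approaches.* Adaptive control tolerates sufficiently slow parameter variation [2], [3]. Yu, Gupta and Wierman [4] bound the state of an unknown time-varying linear system in terms of its accumulated variation. These results cover more general dynamics than ours, but they give sufficient conditions only. Model-free adaptive control [5] uses the same incremental model as this paper, and assumes diagonal dominance and fixed signs.

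*Limits of Feedback.* The question of how much uncertainty feedback can handle was posed by Xie and Guo [6], who found the critical Lipschitz constant $3/2+\sqrt2$ for a scalar nonlinear plant. Limits are also known for Markov jump systems [7], for identifying slowly varying systems [8], and for independent random actuator gains [9]. Minasyan et al. [10] prove regret lower bounds in terms of system variability. Ho [11] solves a scalar adversarial problem whose optimal controller does not probe. We know of no earlier result that determines how the tolerable drift of an unknown input matrix depends on its dimensions, or on randomization.

*Problem Challenges.* A gait cycle reveals the response to one input direction, and that information starts to age at once. An impossibility proof must keep some error out of the tuner's reach while the plant stays well conditioned, moves slowly, and answers every input consistently. Against a randomized tuner, the plant must also be chosen before the input is known.

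*Contributions and Significance.* Table I summarizes the results.

- First, we locate the critical drift for deterministic tuners. It is found within a factor $2+o(1)$ for all $p\le m$, and with its asymptotic constant $\pi$ when $p=o(m)$.
- Second, we find the cost of a reacting user. For fixed $\varepsilon$, the logarithm of the optimal tuning time is $(\frac12+o(1))\delta^2m$ when $p=o(m)$, $\delta\to0$ and $\delta^2m/\log(2p)\to\infty$. Without reaction, the critical drift is $\sqrt2$ for all $m\ge2$.
- Third, for a reacting user and $m\ge3p/2$, we identify $1/\sqrt{mp}$ as the order of drift at which replay loses its advantage.

**Table I. Optimal tuning time.** Here $c,C$ are absolute constants.

| Tuner, user | Drift $\delta$ | Gait cycles | Conditions |
|---|---|---|---|
| Deterministic, any | $\le(1-\eta)\,2\sin\frac{\pi}{2m}$ | $O(\eta^{-3}m^2\log\frac1\varepsilon)$ | $m\ge160/\eta^2$ |
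| | $\ge\pi/(m-p-1)$ | $\infty$ | $m\ge p+2$ |
| | $\ge2\pi/(m-2)$ | $\infty$ | $m\ge3$ |
| Randomized, reactive | $\le c/\sqrt{mp}$ | $O(p+\log\frac1\varepsilon)$ | |
| | $C/\sqrt{mp}$ to $1/(2\sqrt m)$ | $\Theta(p\log\frac1\varepsilon)$ | $m\ge\frac32p$, $\log\frac1\varepsilon\le e^{cp}$ |
| | $C\sqrt{\log(2p)/m}$ to $\frac13$ | $\exp\Theta(\delta^2m)$ | $m\ge\frac32p$, $\varepsilon$ fixed |
| Randomized, oblivious | $<\sqrt2$ | $O\big(p(2-\delta^2)^{-2}\log\frac1\varepsilon\big)$ | |
| | $\ge\sqrt2$ | $\infty$ | $m\ge2$ |

Our tuners use classical ideas: random perturbations [12] and multipoint secant steps [13]. The lower bounds build on resisting oracles [14], adaptively revealed Gaussian matrices as in [15], and a gambling argument in the style of [16]. Their main new ingredient is a set of slowly moving plants that continually erase what the tuner has learned.

Section II states the problem and Section III gives the tuners. Section IV proves the bounds. Section V relates them to the robotic knee, and Section VI concludes.

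## II. Human-Robot System

### A. The Parameter Update Loop

As in [1], let $I_k\in\mathbb R^m$ be the impedance parameters in gait cycle $k$, updated by $I_{k+1}=I_k+u_k$. Let $x_k\in\mathbb R^p$ collect the errors in peak angle and phase duration. We study the first-order model

$$x_{k+1}=x_k+B_ku_k,\qquad p\le m, \tag{1}$$

where $B_k$ is the user's current sensitivity to the parameters. In [1], $(m,p)=(3,2)$ for one gait phase and $(12,8)$ for all four. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

**Assumption 1.** For every $k$, the $p$ singular values of $B_k$ lie in $[1,2]$, and $\|B_{k+1}-B_k\|\le\delta$.

A controller that knew $B_k$ could therefore remove the whole error in one cycle.

### B. Tuners, Users and Trials

A *tuner* knows $m,p,\delta,\varepsilon$. It chooses $u_k$ from $x_0,\dots,x_k$ and, if randomized, from a private random seed.

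A *user* knows $x_0$ and chooses the matrices subject to Assumption 1, possibly at random. An *oblivious* user fixes all of them in advance. A *reactive* user may let $B_k$ depend on $u_0,\dots,u_{k-1}$, but not on $u_k$ or on the seed.

Scale the error so that $|x_0|=1$, and fix $0<\varepsilon\le1/2$. As in the experiments of [1], a trial has a safety bound and a target.

**Definition 1.** A trial *succeeds by time $T$* if, for some $k\le T$, we have $|x_k|\le\varepsilon$ and $|x_j|\le2$ for all $j\le k$. The *tuning time* is the least $T$ for which some tuner succeeds with probability at least $0.9$ for every $x_0$ and every user. It is $\infty$ if there is no such $T$.

We write $T_{\rm det}$ for deterministic tuners and arbitrary users. For randomized tuners we write $T_{\rm rea}$ or $T_{\rm obl}$, according to the type of user. All three are nondecreasing in $\delta$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

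## III. Tuning Algorithms

A *probe along $w$* applies $u_k=aw/|w|$ for a small $a>0$. It reveals $y=B_kw$ and moves the state by at most $2a$. The next lemma turns a slightly outdated probe into progress.

**Lemma 1.** Let $x\ne0$ and $|Bw-y|\le\delta|w|$. Put

$$\mu=|x^Ty|/|x|-\delta|w|,\qquad M=|y|+\delta|w|.$$

If $\mu>0$, then the input

$$u=-\operatorname{sgn}(x^Ty)\,\mu|x|\,w/M^2 \tag{2}$$

satisfies $|x+Bu|^2\le(1-\mu^2/M^2)|x|^2$.

*Proof.* We have $x^TBu\le-\mu^2|x|^2/M^2$ and $|Bu|\le\mu|x|/M$. Expand the square. ∎

Each algorithm works in rounds, and $x$ denotes the state at the start of the round.

**Algorithm 1 (deterministic sweep).** Probe along the coordinate vectors in cyclic order until a response satisfies $|x^Ty|\ge\eta|x|/(2\sqrt m)$. Then apply (2).

**Algorithm 2 (one stored sample).** Probe along $g\sim N(0,I_m)$. In the next cycle apply (2) with $w=g$ if $\mu>0$, and apply $0$ otherwise.

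**Algorithm 3 (experience replay).** Let $\ell=16p$, and draw an $m\times\ell$ matrix $V$ with independent $N(0,1)$ entries. Probe along its columns and store the responses as the columns of $Y$. If

$$\|V\|\le7\sqrt m\quad\text{and}\quad\sigma_p(Y)\ge\sqrt p/2, \tag{3}$$

apply $u_k=-VY^\dagger x_k$ for the next $\ell$ cycles. Otherwise apply $0$ in those cycles. Here $\sigma_p$ is the $p$th singular value and $\dagger$ is the pseudoinverse.

**Algorithm 4 (correlation step).** Probe along $g\sim N(0,I_m)$ with $a=\alpha|x|$. In the next cycle apply $u=-t(x^Ty)g$. The constants $t$ and $\alpha$ are set in the proof of Theorem 4.

Algorithms 1–3 use $a=\varepsilon/(4T)$, where $T$ is the time bound being proved. Apart from the displacement caused by probes, round $j$ multiplies the error by at most some $\rho_j\le1$. The total displacement is at most $2aT=\varepsilon/2$. Hence these algorithms are always safe up to time $T$, and they succeed once

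$$\rho_1\rho_2\cdots\rho_j\le\varepsilon/2. \tag{4}$$

## IV. Critical Drift Rates

We use two standard Gaussian estimates, valid for $t\ge0$.

**(G1)** [17] Let $Z\sim N(0,\Sigma)$ with $\|\Sigma\|\le v^2$. Each of the events
$$|Z|>\sqrt{\operatorname{tr}\Sigma}+vt,\qquad |Z|<\sqrt{(\operatorname{tr}\Sigma-v^2)_+}-vt$$
has probability at most $e^{-t^2/2}$. This combines Gaussian concentration with the Gaussian Poincaré inequality.

**(G2)** [18] Let $G$ be an $r\times N$ standard Gaussian matrix. The event $\|G\|>\sqrt N+\sqrt r+t$ has probability at most $e^{-t^2/2}$. If $r\le N$, so does the event $\sigma_r(G)<\sqrt N-\sqrt r-t$.

In the lower bounds we rotate the outputs so that $x_0=e_1$. Two constructions use an *ideal user* who may occasionally violate Assumption 1. The actual user follows the ideal one until the first violation and then keeps its last valid matrix, or any valid matrix if $B_0$ is invalid. Their success probabilities by time $T$ differ by at most the probability of a violation among $B_0,\dots,B_{T-1}$.

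### A. Deterministic Tuners

**Theorem 1.** Let Assumption 1 hold.

(a) If $0<\eta<1$, $m\ge160/\eta^2$ and $\delta\le(1-\eta)\,2\sin(\pi/2m)$, then $T_{\rm det}\le C\eta^{-3}m^2\log(1/\varepsilon)$.

(b) If $m\ge p+2$ and $\delta\ge\pi/(m-p-1)$, then $T_{\rm det}=\infty$.

(c) If $m\ge3$ and $\delta\ge2\pi/(m-2)$, then $T_{\rm det}=\infty$.

In (b) and (c), every deterministic tuner has an oblivious user for which $|x_k|\ge1$ for all $k$.

*Proof.* (a) Consider one round of Algorithm 1 and count time from its start. The vectors $b_k=B_k^Tx/|x|$ satisfy $|b_k|\ge1$ and $|b_{k+1}-b_k|\le\delta$. Each probe reads one coordinate of $b_k$. Put
$$\tau=\eta/(2\sqrt m),\qquad J=\lceil2/\eta\rceil,\qquad \omega=2\sin(\pi/2m).$$
Suppose that all readings in $J+2$ sweeps have absolute value below $\tau$.

For each coordinate, interpolate linearly between its consecutive readings, which are $m$ cycles apart. This defines vectors $\bar b_k$ with $|\bar b_k|\le\tau\sqrt m$ for $m\le k<(J+1)m$.

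The discrete Wirtinger inequality [19] states that if $f(0)=f(m)=0$, then
$$\omega^2\sum_{i=0}^{m}f(i)^2\le\sum_{i=0}^{m-1}\big(f(i+1)-f(i)\big)^2.$$
Apply it to each coordinate of $b-\bar b$ between consecutive readings. Subtracting the interpolant subtracts the mean increment, which cannot increase the sum of squared increments. Summing over coordinates and intervals gives
$$\sum_{k=m}^{(J+1)m-1}|b_k-\bar b_k|^2\le(\delta/\omega)^2(J+2)m.$$
By the triangle inequality,
$$\sqrt{Jm}\le(1-\eta)\sqrt{(J+2)m}+\tau\sqrt m\sqrt{Jm}.$$
Hence $1\le(1-\eta)(1+\eta/2)+\eta/2<1$, a contradiction.

A round therefore lasts at most $(J+2)m+1\le6m/\eta$ cycles. The bound on $m$ gives $\tau\ge2\delta$, so Lemma 1 applies with $\mu\ge\tau/2$ and $M\le3$. Thus $\rho_j^2\le1-\eta^2/(144m)$, and (4) holds after $C\eta^{-2}m\log(1/\varepsilon)$ rounds.

(b) Put $n=m-p+1$ and split $u=(w,u')\in\mathbb R^n\times\mathbb R^{p-1}$. We use plants of the form

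$$B_ku=(b_k^Tw,\;u'). \tag{5}$$

Run the tuner on the fictitious responses $(0,u_k')$. This determines the whole sequence $w_k$.

Let $h=\lfloor(n-1)/2\rfloor$. Choose unit vectors $z_0,z_1,\dots\in\mathbb R^n$ so that $z_j$ is orthogonal to $z_{j-1}$ and to every $w_k$ with $|k-jh|<h$. This is possible because there are at most $2h\le n-1$ conditions. For $0\le i<h$ set
$$b_{jh+i}=\cos\frac{\pi i}{2h}\,z_j+\sin\frac{\pi i}{2h}\,z_{j+1}.$$
Then $|b_k|=1$, $b_k^Tw_k=0$ and $|b_{k+1}-b_k|\le\pi/(2h)\le\pi/(m-p-1)$. This plant produces exactly the fictitious responses, so the first error stays equal to $1$.

(c) Let $h=\lfloor(m-1)/2\rfloor$. We answer each $u_k$ with the first $p$ coordinates of a vector $y_k\in e_1^\perp\subset\mathbb R^m$. We choose these vectors so that any $2h$ consecutive inputs have the same Gram matrix as the corresponding $y$'s.

This can be done inductively. The preceding $2h-1$ pairs define an isometry, on a space of dimension at most $m-2$, into $e_1^\perp$. Since $\dim e_1^\perp=m-1$, it extends to $u_k$.

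For each $j$ there is now an orthogonal $A_j$ with $A_ju_k=y_k$ for $(j-1)h\le k<(j+1)h$. These inputs span a proper subspace, so we may take $\det A_j=1$. The rotation $A_j^TA_{j+1}$ fixes every $u_k$ with $jh\le k<(j+1)h$. It therefore equals $\exp K_j$ for a skew-symmetric $K_j$ that annihilates these inputs and has $\|K_j\|\le\pi$.

Let $B_{jh+i}$ consist of the first $p$ rows of $A_j\exp(iK_j/h)$. These matrices have orthonormal rows and drift by at most $\pi/h\le2\pi/(m-2)$. They reproduce all the answers, so the first error again stays equal to $1$. ∎

**Remark 1.** When $p=o(m)$, parts (a) and (b) meet at $(\pi+o(1))/m$. Below this rate by any fixed factor, tuning takes polynomial time. Above it by any fixed factor, no deterministic tuner can guarantee any progress.

### B. Randomized Tuners and Reactive Users

The next lemma shows that a safe tuner cannot rely on lucky guesses of a sign.

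**Lemma 2.** Let $\xi_k$ be a real adapted process with $\xi_0=1$, whose increments are conditionally symmetric about zero. The probability that $|\xi_k|\le1/2$ occurs before $|\xi_k|>2$ is at most $6/7$.

*Proof.* Let $f(\xi)=1-|\xi|/4$ on $[-2,2]$ and $f=0$ elsewhere. For $|\xi|\le2$ and every $s$,
$$\tfrac12\big(f(\xi+s)+f(\xi-s)\big)\le f(\xi).$$
If both points lie in $[-2,2]$, this is concavity. Otherwise the left side is at most $1/2\le f(\xi)$. So $f(\xi_k)$, stopped when either event occurs, is a nonnegative supermartingale. It starts at $3/4$ and is at least $7/8$ on the event in question. ∎

**Theorem 2.** Let Assumption 1 hold, and put
$$n=m-p+1,\qquad s_+=\frac{\delta\sqrt m+2}{1-\delta},\qquad s_-=\frac{\delta\sqrt n-2}{1+2\delta}.$$

(a) If $\delta\le1/2$, then $T_{\rm rea}\le C(p+s_+^2)\,e^{(s_++1)^2/2}\log(1/\varepsilon)$.

(b) If $\delta\le1/3$ and $s_-\ge1$, then $T_{\rm rea}\ge e^{s_-^2/2}/125$.

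In particular, if $\varepsilon$ is fixed, $p=o(m)$, $\delta\to0$ and $\delta^2m/\log(2p)\to\infty$, then
$$\log T_{\rm rea}=\big(\tfrac12+o(1)\big)\,\delta^2m.$$

*Proof.* (a) Write $s=s_+$ and consider a round of Algorithm 2. Condition on the past and on the matrix $B$ used for the probe, which is chosen before $g$. Put $b=B^Tx/|x|$, so that $|b|\ge1$, and write $g=g_1b/|b|+g_\perp$.

By (G1), with probability at least $1-e^{-1/2}-e^{-2}>1/4$,
$$|g_\perp|\le\sqrt m+1\quad\text{and}\quad|Bg_\perp|\le2\sqrt p+4.$$
Independently, $s\le g_1\le s+1$ with probability at least $ce^{-(s+1)^2/2}$.

On the intersection of these events, $\delta|g|\le\delta(\sqrt m+s+2)\le s-1$. Hence $\mu\ge1$ and $M\le C(s+\sqrt p)$. Lemma 1 holds however the user then reacts. Therefore

$$\mathbb E[\rho_j\mid\text{past}]\le1-\gamma,\qquad\gamma=\frac{c\,e^{-(s+1)^2/2}}{p+s^2}. \tag{6}$$

By Markov's inequality, (4) holds with probability at least $0.9$ after $\lceil\gamma^{-1}\log(20/\varepsilon)\rceil$ rounds.

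(b) Write $s=s_-$ and $\sigma=1/(\sqrt n-2s)$. The hypotheses give $s\le\sqrt n/5$, and so

$$\sigma(s+2)=\delta,\qquad\sigma(\sqrt n+s)\le2. \tag{7}$$

We use the plant (5). The ideal user removes from $b_k$ the part that the last input revealed, and then slowly adds fresh randomness in the depleted directions.

Start with $\Sigma_0=\sigma^2I$ and $b_0\sim N(0,\Sigma_0)$. After the input $w_k$, set
$$v_k=\frac{\Sigma_kw_k}{\sqrt{w_k^T\Sigma_kw_k}},\qquad g_k=\frac{b_k^Tw_k}{\sqrt{w_k^T\Sigma_kw_k}},$$
taking both to be zero if the denominator vanishes. Define
$$D_k=\sigma^2I-\Sigma_k+v_kv_k^T,$$
draw a fresh $\zeta_k\sim N(0,s^{-2}D_k)$, and put
$$b_{k+1}=b_k-g_kv_k+\zeta_k,\qquad\Sigma_{k+1}=\sigma^2I-(1-s^{-2})D_k.$$

Let $\mathcal F_k$ be generated by the tuner's seed and $x_0,\dots,x_k$. We claim that, given $\mathcal F_k$, the vector $b_k$ has law $N(0,\Sigma_k)$.

Suppose this holds at time $k$. The new observation reveals only $g_k$, which is standard normal or zero. The remainder $b_k-g_kv_k$ is independent of $g_k$ and has covariance $\Sigma_k-v_kv_k^T\succeq0$. Adding $\zeta_k$ gives covariance $\Sigma_{k+1}$, which proves the claim.

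The first error therefore has conditionally symmetric increments. By Lemma 2, any tuner succeeds against the ideal user with probability at most $6/7$.

It remains to check Assumption 1. By induction, $0\preceq\Sigma_k\preceq\sigma^2I$, $|v_k|\le\sigma$ and $0\preceq D_k\preceq\sigma^2I$. Also $\operatorname{tr}D_0\le\sigma^2$ and
$$\operatorname{tr}D_{k+1}\le(1-s^{-2})\operatorname{tr}D_k+\sigma^2.$$
Hence $\operatorname{tr}D_k\le\sigma^2s^2$, and consequently $\operatorname{tr}\Sigma_k-\sigma^2\ge\sigma^2(n-s^2)$.

Apply (G1) with $t=s$, together with the normal tail bound. Outside an event of probability $5e^{-s^2/2}$,
$$|g_k|\le s,\qquad|\zeta_k|\le2\sigma,\qquad\sigma(\sqrt n-2s)\le|b_k|\le\sigma(\sqrt n+s).$$
By (7), these imply $|b_{k+1}-b_k|\le\delta$ and $1\le|b_k|\le2$.

If $T\le e^{s^2/2}/125$, a violation before time $T$ has probability at most $1/25$. The success probability against the actual user is then at most $6/7+1/25<0.9$.

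In the limit stated in the theorem, $s_+$ and $s_-$ are both $(1+o(1))\delta\sqrt m$. The last assertion follows. ∎

**Remark 2.** The user in (b) does not need to know the tuner's algorithm. If $m\ge3p/2$, then $n\ge m/3$. For fixed $\varepsilon$, the tuning time is then polynomial in $m$ exactly when $\delta=O(\sqrt{(\log m)/m})$.

### C. When Experience Replay Helps

For $\delta\le1/(2\sqrt m)$, Theorem 2(a) gives $O(p\log(1/\varepsilon))$ cycles with one stored sample. We now determine when more memory improves on this.

**Theorem 3.** Let Assumption 1 hold.

(a) If $\delta\le1/(1000\sqrt{mp})$, then $T_{\rm rea}\le C\big(p+\log(1/\varepsilon)\big)$.

(b) If $m\ge3p/2$ and $\delta\ge C/\sqrt{mp}$, then $T_{\rm rea}\ge c\min\{p\log(1/\varepsilon),\,e^{cp}\}$.

*Proof.* (a) Consider a round of Algorithm 3 that starts at time $k_0$. Column $i$ of $Y$ is column $i$ of $V$ multiplied by the matrix in force when it was probed. Telescoping gives, for every time $k$ in the round,
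$$Y-B_kV=\sum_{l=k_0}^{k_0+2\ell-2}(B_{l+1}-B_l)\,VE_l,$$
where each $E_l$ is diagonal with entries in $\{0,\pm1\}$. Whenever $\|V\|\le7\sqrt m$, it follows that

$$\|Y-B_kV\|\le2\ell\delta\|V\|\le\sqrt p/4. \tag{8}$$

If the test (3) passes, then $YY^\dagger=I$, and each correction gives $x_{k+1}=(Y-B_kV)Y^\dagger x_k$. By (3) and (8), this at least halves the error. So a passed round has $\rho_j\le2^{-\ell}$.

The matrix $B_{k_0}$ is independent of $V$, and its singular values are at least $1$. Apply (G2) with $t=2$ to $V$ and to its projection on the row space of $B_{k_0}$. With conditional probability at least $1-2e^{-2}>0.7$,
$$\|V\|\le7\sqrt m,\qquad\sigma_p(B_{k_0}V)\ge\sqrt\ell-\sqrt p-2\ge\sqrt p.$$
By (8), the test then passes.

Condition (4) needs $R=\lceil\ell^{-1}\log_2(2/\varepsilon)\rceil$ passed rounds. By Markov's inequality, $15R$ rounds suffice with probability at least $0.9$. They take $30\ell R$ cycles.

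(b) For $p<1200$ the claim is trivial once $c$ is small. Otherwise put
$$r=\lfloor p/100\rfloor,\qquad N=m-p+r,\qquad h=\lfloor r/4\rfloor.$$
Then $r\ge12$ and $N\ge m/3\ge50r$. Split $u=(w,u')\in\mathbb R^N\times\mathbb R^{p-r}$ and take
$$B_ku=\Big(\frac{H_kw}{0.7\sqrt N},\;u'\Big),\qquad H_k\in\mathbb R^{r\times N}.$$

*The ideal user.* Divide time into blocks of $h$ cycles. Block $j$ starts with a hidden Gaussian matrix $G_j$, an orthogonal projector $P_j$, and a matrix $M_j=M_jP_j$ that records what the previous block revealed. Initially $G_0$ is standard Gaussian and $P_0=M_0=0$. For $k=jh+i$ with $0\le i<h$, put
$$H_k=G_j+\theta_k(M_j-G_jP_j),\qquad\theta_k=1-i/h.$$
The revealed part thus fades linearly into a hidden one. The response is

$$H_kw_k=\theta_kM_jw_k+G_j\tilde w_k,\qquad\tilde w_k=w_k-\theta_kP_jw_k. \tag{9}$$

Within the block, use Gram–Schmidt to choose orthonormal vectors $v_{jh},\dots,v_{jh+h-1}$ with $\tilde w_k\in\operatorname{span}(v_{jh},\dots,v_k)$. If $\tilde w_k$ supplies no new direction, choose one by any fixed rule. Put $g_k=G_jv_k$.

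At the end of the block, let $P_{j+1}$ project onto these $h$ vectors. With a fresh standard Gaussian matrix $G'$, set
$$M_{j+1}=G_jP_{j+1},\qquad G_{j+1}=G_j(I-P_{j+1})+G'P_{j+1}.$$
The next block starts from $H_{(j+1)h}=G_j$, so the linear motion continues without a jump.

Let $\mathcal F_k$ be generated by the seed and all $g_l$ with $l<k$. By (9), it contains everything the tuner has seen. It also determines $M_j$, $P_j$ and $v_k$.

Revealing a standard Gaussian matrix on one unit vector leaves it standard Gaussian on the orthogonal complement. Since all revealed directions are resampled at the end of a block, induction shows two things. Given $\mathcal F_{jh}$, the matrix $G_j$ is standard Gaussian. Given $\mathcal F_k$, the vector $g_k$ has law $N(0,I_r)$.

*Assumption 1.* Apply (G2) with $t=\sqrt r$. Outside an event of probability $4e^{-r/2}$ per block, both $\|M_j\|$ and $\|G_jP_j\|$ are at most $2.5\sqrt r$, and the singular values of $G_j(I-P_j)$ lie in
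$$[\sqrt{N-h}-2\sqrt r,\ \sqrt N+2\sqrt r].$$
Now $H_k(I-P_j)=G_j(I-P_j)$, while $H_kP_j$ is a convex combination of $M_j$ and $G_jP_j$. Since $N\ge50r$, it follows that
$$\sigma_r(H_k)\ge0.7\sqrt N,\qquad\|H_k\|^2\le(\sqrt N+2\sqrt r)^2+6.25r\le(1.4)^2N.$$
The singular values of $B_k$ therefore lie in $[1,2]$. Its drift is at most $5\sqrt r/(0.7h\sqrt N)\le C/\sqrt{mp}$.

*Progress of the tuner.* Let $\xi_k$ consist of the first $r$ errors, and define
$$S_k=\operatorname{span}\{g_l:\ l\ge0,\ k-2h<l<k\},\qquad d_k=\operatorname{dist}(\xi_k,S_k).$$
Then $d_0=1$ and $|x_k|\ge d_k$. By (9), the increment $\xi_{k+1}-\xi_k$ lies in $S_k+\mathbb Rg_k$. This space also contains $S_{k+1}$. Whatever input is chosen,
$$d_{k+1}^2\ge\operatorname{dist}(\xi_k,S_k+\mathbb Rg_k)^2=d_k^2(1-\psi_k),$$
where $\psi_k$ is the squared cosine of the angle between the projections of $\xi_k$ and $g_k$ on $S_k^\perp$.

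That space has dimension $\nu\ge r/2$. Given $\mathcal F_k$, the ratio $\psi_k/(1-\psi_k)$ is distributed as $\chi_1^2/\chi_{\nu-1}^2$ with independent numerator and denominator. Hence
$$\mathbb E[-\log(1-\psi_k)\mid\mathcal F_k]\le\frac1{\nu-3}\le\frac4r.$$

Success by time $T$ requires $\sum_{k<T}-\log(1-\psi_k)\ge2\log(1/\varepsilon)$. By Markov's inequality, the success probability against the actual user is at most
$$\frac{2T}{r\log(1/\varepsilon)}+4Te^{-r/2}.$$
This is at most $3/4$ when $T\le\min\{\frac r4\log(1/\varepsilon),\,e^{r/2}/16\}$. ∎

### D. Randomized Tuners and Oblivious Users

The exponential barrier of Theorem 2 comes from the user's reaction. Without it, the critical drift does not depend on the dimension.

**Theorem 4.** Let Assumption 1 hold.

(a) If $\delta<\sqrt2$, then $T_{\rm obl}\le Cp(2-\delta^2)^{-2}\log(1/\varepsilon)$.

(b) If $m\ge2$ and $\delta\ge\sqrt2$, then $T_{\rm obl}=\infty$.

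*Proof.* (a) Put $\beta=1-\delta^2/2$. Consider a round of Algorithm 4, scaled so that $|x|=1$. Its two matrices $B,B'$ are independent of $g$. With $b=B^Tx$ and $b'=B'^Tx$,
$$b^Tb'=\tfrac12\big(|b|^2+|b'|^2-|b-b'|^2\big)\ge\beta.$$

Apart from the probe displacement, the round ends at $z=x-t(b^Tg)B'g$. Write $|z|^2=1+\Delta$, where
$$\Delta=-2t(b^Tg)(b'^Tg)+t^2(b^Tg)^2|B'g|^2.$$
The $L^8$ norms of $b^Tg$ and $b'^Tg$ are at most $C$, and that of $|B'g|$ is at most $C\sqrt p$. Therefore
$$\mathbb E\Delta\le-2t\beta+Ct^2p,\qquad\mathbb E\Delta^2\le C(t^2+t^4p^2).$$
Taking $t=c\beta/p$ with $c$ small gives $\mathbb E|z|^4\le1-2t\beta$.

Set $\alpha=t\beta/8$; we may assume $\alpha\le1/40$. Adding the probe displacement, which is at most $2\alpha$, and using Minkowski's inequality gives
$$\mathbb E\big[|x_{2j+2}|^4\mid\text{past}\big]\le(1-t\beta/4)^4\,|x_{2j}|^4.$$
By the maximal inequality for nonnegative supermartingales, some $|x_{2j}|$ reaches $1.9$ with probability at most $1.9^{-4}<0.08$. If none does, all states have norm at most $1.9(1+2\alpha)<2$. After $Cp\beta^{-2}\log(1/\varepsilon)$ rounds, Markov's inequality bounds the probability of missing the target by $0.02$.

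(b) Let $B_k$ consist of the first $p$ rows of an orthogonal matrix $O_k$ with first row $b_k^T$. Take $O_0$ Haar distributed. Choose $b_{k+1}$ uniformly on the unit sphere of $b_k^\perp$. Let $R_k$ be the quarter turn taking $b_k$ to $b_{k+1}$ and fixing their orthogonal complement, and put $O_{k+1}=O_kR_k^T$. The drift is at most $\|R_k-I\|=\sqrt2$.

Given the seed and $O_0,\dots,O_{k-1}$, the input $u_k$ is determined and $b_k$ is symmetric about zero. Lemma 2 bounds the success probability by $6/7$ at every horizon. ∎

**Remark 3 (disturbances).** Algorithm 2 does not rely on exact measurements. Add to (1) an arbitrary disturbance of norm at most $\bar d>0$, let $\delta\le1/4$, and probe with $a=8\sqrt m\,\bar d$. A measured response then has error at most $|g|/(8\sqrt m)$, so use (2) with $\delta+1/(8\sqrt m)$ in place of $\delta$.

The proof of (6) applies with $\gamma$ evaluated at $\delta+1/(4\sqrt m)$. Each round adds at most $2a+2\bar d$ to the error. Hence
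$$\mathbb E|x_{2j}|\le(1-\gamma)^j|x_0|+18\sqrt m\,\bar d/\gamma.$$
If also $\delta\le1/\sqrt m$, the last term is $O(p\sqrt m\,\bar d)$. This is a bound in mean, and we do not claim that it is optimal.

## V. Implications for Robotic Knee Impedance Control

The lower bounds hold for every tuner of the stated type, including every setting of FPI. They also hold for any larger class of plants that contains (1) under Assumption 1. They bear on three design choices in [1].

*Exploration noise.* In [1], random noise is added to satisfy a rank condition. Deterministic excitation can also produce full-rank data, but it cannot give the same worst-case tolerance to drift. It fails at order $1/m$, whereas random probing still succeeds in polynomial time at order $\sqrt{(\log m)/m}$ against a reactive user, and at any fixed $\delta<\sqrt2$ against an oblivious one.

*Experience replay.* When $\delta\le c/\sqrt{mp}$, a buffer of $16p$ samples replaces the product $p\log(1/\varepsilon)$ by the sum $p+\log(1/\varepsilon)$. In the middle regime of Table I, no buffer size, priority rule or critic improves on one stored sample by more than a constant factor.

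*Separate tuners for the gait phases.* If the sensitivity is known to be block diagonal, each phase is a separate instance with its own $m$ and $p$. Splitting the problem then raises the drift that can be tolerated, which is a benefit beyond saving computation.

These are worst-case statements about a linear model with unconstrained inputs. The constants in Theorems 1(a), 2 and 3 are too crude to predict performance at $m=12$, and we report no experiments.

## VI. Conclusion

For the incremental tuning model, the tolerable rate of change of the user depends on randomization and on whether the user reacts. It has order $1/m$ for deterministic tuners, with constant $\pi$ when $p=o(m)$. It equals $\sqrt2$ for randomized tuners facing an oblivious user when $m\ge2$. For a reactive user and $m\ge3p/2$, replay loses its advantage at order $1/\sqrt{mp}$, and polynomial-time tuning ends at order $\sqrt{(\log m)/m}$.

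Two cases remain open. Our lower bounds for reactive users need more parameters than errors and do not cover square plants. When $p$ is proportional to $m$, we determine the deterministic constant only up to the interval $[\pi,2\pi]$.

## References

[1] X. Gao, J. Si, Y. Wen, M. Li, and H. Huang, "Reinforcement learning control of robotic knee with human in the loop by flexible policy iteration," arXiv:2006.09008, 2020.

[2] G. Kreisselmeier, "Adaptive control of a class of slowly time-varying plants," *Syst. Control Lett.*, vol. 8, 1986.

[3] R. H. Middleton and G. C. Goodwin, "Adaptive control of time-varying linear systems," *IEEE Trans. Autom. Control*, vol. 33, 1988.

[4] J. Yu, V. Gupta, and A. Wierman, "Online adversarial stabilization of unknown linear time-varying systems," arXiv:2304.02878, 2023.

[5] Z. Hou and S. Jin, "Data-driven model-free adaptive control for a class of MIMO nonlinear discrete-time systems," *IEEE Trans. Neural Netw.*, vol. 22, 2011.

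[6] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?" *IEEE Trans. Autom. Control*, vol. 45, 2000.

[7] F. Xue and L. Guo, "Necessary and sufficient conditions for adaptive stabilizability of jump linear systems," *Commun. Inf. Syst.*, vol. 1, 2001.

[8] G. Zames, L. Lin, and L. Y. Wang, "Fast identification $n$-widths and uncertainty principles for LTI and slowly varying systems," *IEEE Trans. Autom. Control*, vol. 39, 1994.

[9] G. Ranade and A. Sahai, "Control capacity," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[10] E. Minasyan, P. Gradu, M. Simchowitz, and E. Hazan, "Online control of unknown time-varying dynamical systems," in *Proc. NeurIPS*, 2021.

[11] D. Ho, "Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty," arXiv:2608.13651, 2026.

[12] J. C. Spall, "Multivariate stochastic approximation using a simultaneous perturbation gradient approximation," *IEEE Trans. Autom. Control*, vol. 37, 1992.

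[13] P. Wolfe, "The secant method for simultaneous nonlinear equations," *Commun. ACM*, vol. 2, 1959.

[14] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[15] M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," in *Proc. STOC*, 2018.

[16] L. E. Dubins and L. J. Savage, *How to Gamble If You Must*. McGraw-Hill, 1965.

[17] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[18] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[19] K. Fan, O. Taussky, and J. Todd, "Discrete analogs of inequalities of Wirtinger," *Monatsh. Math.*, vol. 59, 1955.
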